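\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinc}{\operatorname{sinc}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Frontier estimation with transformed data:\\ the exact rate and the optimality of high powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frontier can be estimated by transforming the responses, smoothing them linearly and transforming back. We find the best pointwise rate of this method over all transformations and all smoothers. For conditionally uniform data and a frontier of smoothness $\beta>1$, it is $n^{-1/2}$ with one covariate, whatever $\beta$, and $(\log\log n/n)^{\beta/(2\beta+d-1)}$ with $d\geq2$ covariates. The latter rate is attained by local polynomial regression on high power-transformed data, with a degree of order $\log n$, and the estimator is asymptotically Gaussian. No other transformation removes the iterated logarithm. Densities vanishing at the frontier are also treated.
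\end{abstract}

\section{Introduction}

Consider independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ lies in the unit ball $B$ of $\R^d$ and
\begin{equation}\label{model}
\PP(Y_i>y\mid X_i=x)=\left(1-y/g(x)\right)^{\gamma},\qquad 0\leq y\leq g(x).
\end{equation}
The exponent $\gamma\in[1,2)$ is known, and $\gamma=1$ is the uniform case. The goal is to estimate the \emph{frontier} $g$ at an interior point, taken to be the origin.

Girard and Jacob~\cite{GJ08} observed that $g^p$ is the regression function of $Y^p/\mu_p$, where $\mu_p=\E(Y/g(X))^p$. They estimated it by a kernel smoother, took the $p$-th root and let $p\to\infty$. In~\cite{GJ09} they replaced the kernel smoother by a local polynomial. Let $\widehat Q$ minimize
\begin{equation}\label{ls}
\sum_{i=1}^n\left(Y_i^p/\mu_p-Q(X_i)\right)^2K(X_i/h)
\end{equation}
over the polynomials $Q$ of total degree at most $k$. Their estimator is $\widehat g_n=\widehat r_n^{\,1/p}$, with $\widehat r_n=\widehat Q(0)$. For $d=\gamma=1$ they bounded its conditional bias by $O_P(h(hp)^k)$ and its conditional variance by $O_P(1/(nhp))$. Since they assume $hp\to0$, these bounds never give a rate better than $n^{-1/2}$, which is already the rate for Lipschitz frontiers. Girard, Guillou and Stupfler~\cite{GGS13,GGS14} later handled an unknown $\gamma$ by combining several high order moments. Their rate is at best $n^{-1/(d+\gamma)}$, and we know of no faster published rate for an estimator based on high powers. In contrast, for a frontier of smoothness $\beta$, fitting a polynomial that envelops the data gives the rate $n^{-\beta/(\gamma\beta+d)}$, up to a logarithm for the uniform loss; see~\cite{HVK,JMR,KT,STM}.

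How much of the smoothness of $g$ can the estimator $\widehat g_n$ use, and would another transformation use more? Call an estimator \emph{quasi-linear} if it has the form
\begin{equation}\label{ql}
\widetilde g_n=\Psi\Big(\sum_{i=1}^n\phi_i(Y_i)\Big),
\end{equation}
where the $\phi_i$ are measurable real functions and $\Psi$ is monotone. All these functions may depend on $n$ and on the whole design $\mathcal X=(X_1,\dots,X_n)$, and no moment or regularity condition is imposed. The class contains $\widehat g_n$ for every $p$, $h$, $k$ and $K$. It also contains every linear smoother applied after any transformation and followed by a monotone map. Some restriction on $\Psi$ is needed, since the digits of one sum can encode the whole rounded sample.

We show that the minimax rate of this class, conditionally on the design and for $\beta>1$, is exactly
\begin{equation}\label{rate}
\rho_n=\begin{cases}
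n^{-1/2}&\text{if }\kappa=0,\\[1mm]
\left(\dfrac{(\log\log n)^{2-\gamma}}{n}\right)^{\beta/(2\beta+\kappa)}&\text{if }\kappa>0,
\end{cases}
\qquad\text{where }\kappa=d+\gamma-2,
\end{equation}
and that $\widehat g_n$ attains it. The setting $d=\gamma=1$ of~\cite{GJ09} is the only one with $\kappa=0$, and there no degree improves on $k=0$. In every other case, local polynomials beat $n^{-1/(d+\gamma)}$ by a power of $n$. For uniform data, the power transformation removes exactly one dimension from the usual regression exponent $\beta/(2\beta+d)$.

Lower bounds restricted to linear estimators are classical and rest on convexity, see~\cite{DLM,KT}. We know of none for the class~(\ref{ql}). The main step of our proof extracts a power transformation from an arbitrary one by averaging over dilations, in the spirit of the Hunt--Stein theorem. The iterated logarithm then comes from analytic continuation in a strip. In the upper bound it comes from a variant of the Markov--Bernstein inequality of Nevai and Totik~\cite{NT} for the weight $e^{-|x|}$.

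Section~\ref{prel} contains the assumptions and two preliminary results. The risk of $\widehat g_n$ is bounded in Section~\ref{up}, and the matching lower bound is proved in Section~\ref{low}. The rates are compared in Section~\ref{comp}. The reduction to a power and the technical lemmas are given in two appendices.

\section{Preliminary results}\label{prel}

Fix $\beta>1$ and $L>0$, and put $\nu=\lceil\beta\rceil-1$. Let $\Sigma$ be the set of functions on $B$ whose partial derivatives of orders $0,\dots,\nu$ are bounded by $L$, those of order $\nu$ being $(\beta-\nu)$-H\"older with constant $L$. We assume that $\theta=\log g$ belongs to $\Sigma$.

As in~\cite{GJ09}, we work conditionally on the design: from now on $\PP$, $\E$ and $\V$ are taken given $\mathcal X$. With $r_n=n^{-1/(d+1/2)}$, the design is assumed to satisfy
\[
H:\quad c_0^{-1}nr^d\leq\#\{i:|X_i-x|\leq r\}\leq c_0nr^d\quad\text{for }|x|\leq\tfrac12,\ r_n\leq r\leq\tfrac12 .
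\]
This holds for regular grids. By Chernoff's bound on cubes of side proportional to $r_n$, it also holds almost surely for large $n$ when the $X_i$ are i.i.d.\ with a density bounded away from $0$ and $\infty$ on $B$.

The letters $c,C$ denote positive constants depending only on $d,\beta,\gamma,L,c_0$, and $n$ is always taken large enough. Summing over dyadic shells, $H$ gives
\begin{equation}\label{sum}
\sum_{i=1}^n(1+|X_i|/r)^{-d-1}\leq Cnr^d\qquad\text{for all }r\geq r_n .
\end{equation}
Model~(\ref{model}) reads $\log Y_i=\theta(X_i)-\xi_i$, where the $\xi_i$ are independent copies of a variable $\xi>0$ with density $q(v)=\gamma(1-e^{-v})^{\gamma-1}e^{-v}$. We have $q(v)\asymp v^{\gamma-1}$ on $(0,1]$, $\mu_p=\E e^{-p\xi}\asymp p^{-\gamma}$ for $p\geq1$, and
\begin{equation}\label{dens}
e^{v-v'}q(v)\leq q(v')\leq(v'/v)\,q(v)\qquad\text{for }0<v\leq v'.
\end{equation}
In particular, for every function $f\geq0$,
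\begin{equation}\label{dom}
\E f(u-\xi)\leq e^2\,\E f(u'-\xi)\qquad\text{for }-1\leq u\leq u'\leq1 .
\end{equation}

We begin with the weights of the local polynomial fit. When $\kappa>0$, set
\begin{equation}\label{tuning}
\lambda=\log\log n,\quad h=\rho_n^{1/\beta},\quad k=\lceil\log n\rceil,\quad K(u)=(1+|u|)^{-2m}e^{-2|u|/\lambda},
\end{equation}
where $m=\lceil\beta\rceil+d+1$. Write $\omega(x)=K^{1/2}(x/h)$. Note that $h/r_n\to\infty$ and
\begin{equation}\label{bal}
nh^{2\beta+\kappa}=\lambda^{2-\gamma}.
\end{equation}

\begin{proposition}\label{weights}
Suppose that $H$ holds and $\kappa>0$. With the choices~(\ref{tuning}), problem~(\ref{ls}) has a unique solution, and $\widehat r_n=\sum_iW_iY_i^p/\mu_p$, where the $W_i$ depend only on the design. For every polynomial $Q$ of degree at most $k$,
\[
\sum_iW_iQ(X_i)=Q(0),\qquad\text{and}\qquad |W_i|\leq\frac{C\,\omega(X_i)}{nh^d}.
\]
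\end{proposition}

\begin{proof}
Let $\|Q\|=\sup_{\R^d}|Q|\omega$. By Lemma~\ref{markov}, $|Q|\omega\geq\|Q\|/2$ on a ball of radius $ch$ whose center has norm at most $3kh\lambda\leq1/2$. Hence, by $H$,
\[
\sum_iQ^2(X_i)\,\omega^2(X_i)\geq cnh^d\|Q\|^2 .
\]
This quadratic form is therefore positive definite. The least squares weights are $W_i=\omega^2(X_i)Q_*(X_i)$, where $Q_*$ represents the functional $Q\mapsto Q(0)$ for the associated scalar product. This gives the first identity. Applied to $Q_*$ itself, it yields $cnh^d\|Q_*\|^2\leq Q_*(0)\leq\|Q_*\|$, and the bound on $W_i$ follows.
\end{proof}

We next describe what accuracy imposes on a quasi-linear estimator. On the logarithmic scale, let $T=\sum_i\phi_i(\log Y_i)$, let $\Psi$ be nondecreasing, and suppose that
\begin{equation}\label{acc}
\PP_\theta\left(|\Psi(T)-\theta(0)|\geq\eps\right)\leq\alpha\qquad\text{for all }\theta\in\Sigma,
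\end{equation}
where $\eps=\eps_n\to0$ and $\alpha\leq1/8$. Put $\ell=\min(L,1)/(20\sqrt d)$. The function $F(a)=\inf\{y:\Psi(y)\geq a\}$ is nondecreasing. It is finite on $[-6\ell,6\ell]$, by~(\ref{acc}) for the constants $\theta=\pm7\ell$. Moreover,
\begin{equation}\label{inv}
|\Psi(T)-a|<\eps\quad\Longrightarrow\quad F(a-\eps)\leq T\leq F(a+\eps).
\end{equation}
For $|a|\leq5\ell$, introduce the nondecreasing function
\[
\Delta(a)=\inf_{a\leq a'\leq5\ell}\left\{F(a'+\eps)-F(a'-\eps)\right\}.
\]
Adding consecutive increments, we get
\begin{equation}\label{tel}
F(v)-F(u)\geq\left\lfloor\frac{v-u}{2\eps}\right\rfloor\Delta(u)\qquad\text{for }-5\ell\leq u\leq v\leq5\ell .
\end{equation}
Finally, $[y]_D$ is the projection of $y$ on $[-D,D]$, and
\[
\cM_D(\theta)=\sum_i\E\left[\phi_i(\theta(X_i)-\xi)\right]_D .
\]
Constants can be moved from the $\phi_i$ into $\Psi$, so we assume that $0$ is a median of each $\phi_i(-1-\xi)$.

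\begin{proposition}\label{conc}
There are constants $\alpha\in(0,1/8]$, $M\in\mathbb N$ and $c_1>0$ with the following property. Suppose that $H$ and~(\ref{acc}) hold, and put $t=c_1n^{-1/(d+\gamma)}$. Let $|a|\leq4\ell$ and $D\geq M\Delta(a)$. Then $\Delta(a)>0$, and:
\begin{itemize}
\item[(i)] if $-1\leq u_i\leq a+t+\ell|X_i|$ for all $i$, then
\[
\sum_i\E\min\left(\phi_i^2(u_i-\xi),D^2\right)\leq D^2/8;
\]
\item[(ii)] if $\theta\in\Sigma$, $|\theta(0)|\leq5\ell$ and the $u_i=\theta(X_i)$ satisfy these constraints, then
\[
F(\theta(0)-\eps)-D\leq\cM_D(\theta)\leq F(\theta(0)+\eps)+D .
\]
\end{itemize}
\end{proposition}

\begin{proof}
In this proof $C$ does not depend on $\alpha$, $M$ or $c_1$. Take $D\geq M\Delta(a)$ with $D>0$, and write $\Pi_i(u)=\E\min(\phi_i^2(u-\xi)/D^2,1)$. Choose $a'\in[a,5\ell]$ with $F(a'+\eps)-F(a'-\eps)\leq2D/M$. Let $\theta$ be one of the $2d$ functions $a'\pm2\sqrt d\,\ell x^{(j)}$, where $x^{(j)}$ is the $j$-th coordinate of $x$.

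We use the classical characteristic function argument for concentration functions, see~\cite{Esseen}. Put $\zeta=2\alpha+M^{-2}$, which we take at most $1/2$. By~(\ref{acc}) and~(\ref{inv}), $|\E_\theta e^{\mathrm i\tau T}|\geq1-\zeta$ for $|\tau|\leq1/D$. Let $T_i,T_i'$ be independent copies of $\phi_i(\theta(X_i)-\xi)$. Then
\[
\sum_i\E\left(1-\cos\tau(T_i-T_i')\right)\leq-\log|\E_\theta e^{\mathrm i\tau T}|^2\leq4\zeta .
\]
Averaging over $\tau\in[0,1/D]$ gives $\sum_i\E\min((T_i-T_i')^2/D^2,1)\leq C\zeta$. By~(\ref{dom}) and the centering, each of the events $T_i'\geq0$ and $T_i'\leq0$ has probability at least $e^{-2}/2$. Hence $\sum_i\Pi_i(\theta(X_i))\leq C\zeta$.

For each $i$, one of the $2d$ functions satisfies $\theta(X_i)\geq a+2\ell|X_i|$. So~(\ref{dom}) gives
\[
\sum_i\Pi_i(a+2\ell|X_i|)\leq C\zeta .
\]
If $\ell|X_i|\geq t$, then $u_i\leq a+2\ell|X_i|$. There are at most $Cnt^d$ other indices. For these $u_i\leq a+2t$, and~(\ref{dens}) gives
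\[
\Pi_i(a+2t)\leq\PP(\xi\leq3t)+3\Pi_i(a)\leq(3t)^\gamma+3\Pi_i(a).
\]
Using~(\ref{dom}) again, $\sum_i\Pi_i(u_i)\leq C(\zeta+c_1^{d+\gamma})$. This is at most $1/8$ for suitable $\alpha,M,c_1$, which proves (i).

If $\Delta(a)=0$, letting $D\to0$ in (i) shows that $\PP_\theta(T=0)\geq7/8$ for both constants $\theta=a$ and $\theta=a-\ell$. This contradicts~(\ref{acc}).

For (ii), let $T_D=\sum_i[\phi_i(\log Y_i)]_D$. By (i), each of the events $T\neq T_D$ and $|T_D-\cM_D(\theta)|>D$ has probability at most $1/8$. So some outcome avoids both and satisfies $|\Psi(T)-\theta(0)|<\eps$. It remains to apply~(\ref{inv}).
\end{proof}

These values of $\alpha$, $M$ and $t$ are kept from now on, and $A=32M+2$. If (ii) applies to $\theta$ and $\theta'$ with the same $D$, and $\theta'(0)=\theta(0)+A\eps$, then~(\ref{tel}) gives
\begin{equation}\label{sep}
\cM_D(\theta')-\cM_D(\theta)\geq16M\Delta(\theta(0))-2D .
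\end{equation}

\section{Conditional risk of $\widehat g_n$}\label{up}

Since $\widehat r_n$ may be negative, we define $\widehat g_n$ as the projection of $\max(\widehat r_n,0)^{1/p}$ on $[e^{-2L},e^{2L}]$. It is still quasi-linear. For $\kappa>0$ we use~(\ref{tuning}) and
\[
p=c_2/(h\lambda),
\]
where the constant $c_2$ is given in the proof below. For $\kappa=0$ we use the kernel estimator of~\cite{GJ08}, with $k=0$, $K=\mathbf 1_{[-1,1]}$ and $p=1/h=n^{1/2}$. The result is essentially known in that case.

\begin{theorem}\label{upper}
Under $H$,
\[
\sup_{\theta\in\Sigma}\E_\theta\left(\widehat g_n-g(0)\right)^2\leq C\rho_n^2 .
\]
If $\kappa>0$, then for each $\theta\in\Sigma$ there are sequences $b_n=O(\rho_n)$ and $\sigma_n\asymp\rho_n$, depending on $\theta$ and on the design, such that $(\widehat g_n/g(0)-1-b_n)/\sigma_n$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{proof}
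Suppose first that $\kappa>0$, and put $R=\widehat r_n/g^p(0)-1$. Let $P$ be the Taylor polynomial of degree $\nu$ of $\theta-\theta(0)$ at the origin. There is a constant $C_0$ such that, on $B$,
\[
|P(x)|\leq C_0|x|,\quad|\theta(x)-\theta(0)|\leq C_0|x|,\quad|\theta(x)-\theta(0)-P(x)|\leq C_0|x|^\beta .
\]
Take $c_2=e^{-\nu}/C_0$. The polynomial $Q=\sum_{0\leq j\leq k/\nu}(pP)^j/j!$ has degree at most $k$. It satisfies $Q(0)=1$ and
\[
|e^{pP}-Q|\leq\sum_{j>k/\nu}e^{-\nu j}\frac{(e^\nu p|P|)^j}{j!}\leq e^{-k}e^{|x|/(h\lambda)} .
\]
Consequently,
\[
\left|(g(x)/g(0))^p-Q(x)\right|\leq\left(C_0p|x|^\beta+1/n\right)e^{|x|/(h\lambda)} .
\]
Proposition~\ref{weights} and~(\ref{sum}) now give
\begin{equation}\label{bias}
|\E R|\leq\frac{C}{nh^d}\sum_i\frac{p|X_i|^\beta+1/n}{(1+|X_i|/h)^{m}}\leq Cp\rho_n .
\end{equation}
The variance satisfies
\begin{equation}\label{var}
\V R=\left(\frac{\mu_{2p}}{\mu_p^2}-1\right)\sum_iW_i^2\left(\frac{g(X_i)}{g(0)}\right)^{2p}\asymp\frac{p^\gamma}{nh^d}\asymp(p\rho_n)^2 .
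\end{equation}
Indeed, the upper bound on the sum follows from Proposition~\ref{weights} and~(\ref{sum}). For the lower bound, note that $\sum_iW_i=1$, and that the indices with $|X_i|>Ch$ contribute at most $1/2$ to $\sum_i|W_i|$ if $C$ is large. The Cauchy--Schwarz inequality then applies to the $O(nh^d)$ remaining indices. The last relation in~(\ref{var}) is~(\ref{bal}).

Each of the independent terms of $R+1$ is bounded by $Cp^\gamma/(nh^d)\leq C(p\rho_n)^2$, and $p\rho_n=c_2h^{\beta-1}/\lambda$ is at most a negative power of $n$. Bernstein's inequality therefore yields
\[
\PP(|R|>1/2)\leq2\exp\left(-c(p\rho_n)^{-2}\right)\leq\rho_n^2 .
\]
On the event $|R|\leq1/2$ we have $\widehat g_n/g(0)-1=(R+O(R^2))/p$. The risk bound follows from~(\ref{bias}) and~(\ref{var}). The terms of $R+1$ are uniformly $o((\V R)^{1/2})$, so Lindeberg's theorem applies to $R$. Since $R^2/p=o_P(\rho_n)$, the limit law holds with $b_n=\E R/p$ and $\sigma_n=(\V R)^{1/2}/p$.

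Suppose now that $\kappa=0$, and put $Z=\log(\widehat r_n/g^p(0))$. The window contains $N\asymp p$ design points. We have $\E e^Z\leq e^L$ and $Z\geq-C-p\min\xi_i$, where the minimum over the window is exponential with mean $1/N$. Hence $\E Z^2\leq C$. Since $|\widehat g_n-g(0)|\leq C|Z|/p$, the proof is complete.
\end{proof}

\begin{remark}
The degree grows although the smoothness of $g$ is fixed. It serves to reproduce the exponential $e^{p\nabla\theta(0)\cdot x}$ created by the transformation. The rate is therefore obtained by letting $k\to\infty$ in the bias term $h(hp)^k$ of~\cite{GJ09}, with a kernel that keeps the variance under control.
\end{remark}

\section{Optimality of $\widehat g_n$ under general transformations}\label{low}

The next result is proved in Appendix~I. It extracts from an accurate quasi-linear estimator an exponent $p$ and weights $v_i$. The statistic $\sum_iv_iY_i^p/\mu_p$ then has a small variance, and it is almost unbiased for $g^p(0)$ when $\log g$ is affine.

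\begin{proposition}\label{red}
Suppose that $\kappa>0$ and that $H$ and~(\ref{acc}) hold with $\eps=\eta\rho_n$, where $\eta\in(0,1)$ is a small enough constant. Then there are $p$ and $v_1,\dots,v_n\in\R$ such that
\begin{gather}
c/(h\lambda)\leq p\leq Cn^{1/(d+\gamma)}\log^2n,\label{r1}\\
\sum_iv_i^2e^{3\ell p|X_i|/2}\leq C\eps^2p^{2-\gamma},\label{r2}\\
\Big|\sum_iv_ie^{p\,b\cdot X_i}-1\Big|\leq\exp\left(-\tfrac12\sqrt{\log n}\right)\quad\text{for all }b\in\R^d,\ |b|\leq\ell/4 .\label{r3}
\end{gather}
\end{proposition}

Here and below, $c$ and $C$ do not depend on $\eta$, although the threshold on $n$ may.

\begin{theorem}\label{lower}
There are $\alpha,c>0$ such that, for large $n$, every design satisfying $H$ and every quasi-linear estimator $\widetilde g_n$,
\[
\sup_{\theta\in\Sigma}\PP_\theta\left(|\widetilde g_n-g(0)|\geq c\rho_n\right)\geq\alpha .
\]
Hence the minimax mean squared error over quasi-linear estimators is of exact order $\rho_n^2$. If $d=\gamma=1$, the lower bound already holds over the affine elements of $\Sigma$.
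\end{theorem}

\begin{proof}
Changing signs, we may take $\Psi$ nondecreasing. Project the estimator on $[e^{-2L},e^{2L}]$ and take logarithms. It then suffices to show that~(\ref{acc}) is impossible with $\eps=\eta\rho_n$, for a small constant $\eta$.

\medskip\noindent\emph{The case $\kappa>0$.}
Take $p$ and the $v_i$ from Proposition~\ref{red}. By~(\ref{r1}) and~(\ref{bal}),
\begin{equation}\label{key}
n\eps^2p^{-\kappa}\leq C\eta^2\lambda^d ,
\end{equation}
and~(\ref{sum}) applies at the scales $1/p$ and $1/(p\lambda)$. Define $\Phi(z)=\sum_iv_ie^{p\,z\cdot X_i}$ for $z\in\mathbb C^d$. If $|\mathrm{Re}\,z|\leq\ell/4$, then~(\ref{r2}) and the Cauchy--Schwarz inequality give
\[
|\Phi(z)|^2\leq C\eps^2p^{2-\gamma}\sum_ie^{-\ell p|X_i|}\leq C\lambda^d .
\]
So $|\Phi(z)-1|\leq N$ for such $z$, where $N=C\lambda^{d/2}\geq1$.

Fix a unit vector $\mathbf e\in\R^d$. On the half-strip $|x|\leq\ell/4$, $y\geq0$, consider
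\[
\log\frac{|\Phi((x+\mathrm iy)\mathbf e)-1|}{N}+\frac{\sqrt{\log n}}{2}\cos\left(\frac{2\pi x}{\ell}\right)e^{-2\pi y/\ell}.
\]
This function is subharmonic and bounded above. It is nonpositive on the vertical sides, and also on the base by~(\ref{r3}). By the Phragm\'en--Lindel\"of principle it is nonpositive throughout. Put $\Lambda=\ell\lambda/(8\pi)$. Taking $x=0$ and $y\leq\Lambda$, and letting $\mathbf e$ vary, we obtain
\[
|\Phi(\mathrm i\Lambda\tau)-1|\leq N\exp\left(-\tfrac12(\log n)^{1/4}\right)\leq\tfrac12\qquad\text{for all }\tau\in B .
\]
Integrate against a fixed $C^\infty$ probability density supported in $B$, whose characteristic function $\varphi$ decreases rapidly. By~(\ref{r2}), (\ref{sum}) and~(\ref{key}),
\[
\frac14\leq\Big|\sum_iv_i\,\varphi(p\Lambda X_i)\Big|^2\leq C\eps^2p^{2-\gamma}\,n(p\Lambda)^{-d}\leq C\eta^2 .
\]
This is false for small $\eta$.

\medskip\noindent\emph{The case $d=\gamma=1$.}
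Here $t=c_1n^{-1/2}$, and we take $\eta$ so small that $A\eps\leq t/4$. Choose $s\in[t,\ell]$ such that
\begin{equation}\label{scale}
s'\Delta(-s')\leq2s\Delta(-s)\qquad\text{for all }s'\in[t,\ell].
\end{equation}
Put $D=4M\Delta(-s)$, $D_j=2^{-j}D$ and $u_i=(\ell|X_i|-s)/2$. Split the indices into
\[
I_0=\{i:\ell|X_i|\leq2s\},\qquad I_j=\{i:2^js<\ell|X_i|\leq2^{j+1}s\},\quad j\geq1,
\]
so that $\#I_j\leq Cn2^js$.

By~(\ref{scale}), Proposition~\ref{conc} applies with $D$ at the level $-\max(t,s/2)$, and all the $u_i$ satisfy its constraints. If $j\geq1$ and $I_j\neq\emptyset$, it also applies with $D_j$ at the level $-2^{j-1}s$, and $u_i\leq-2^{j-1}s+\ell|X_i|$ on $I_j$. Therefore
\begin{equation}\label{shell}
\sum_{i\in I_j}\E\min\left(\phi_i^2(u_i-\xi),D_j^2\right)\leq D_j^2\qquad\text{for all }j\geq0 .
\end{equation}
Let $a$ and $b$ be independent and uniform on $[-s,-3s/4]$ and $[-\ell/2,\ell/2]$ respectively. Put $\theta(x)=a+bx$ and $\theta'=\theta+A\eps$. Then $\theta'(X_i)\leq u_i$, and~(\ref{sep}) gives
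\[
\cM_D(\theta')-\cM_D(\theta)\geq16M\Delta(-s)-2D=2D .
\]
We average the left side over $(a,b)$. For $i\in I_j$, the variable $\theta(X_i)$ is uniform on an interval of length at least $2^js/4$, given $b$ if $j=0$ and given $a$ otherwise. Apply the first bound of Lemma~\ref{shift} to $[\phi_i]_{D_j}$. Apply the second one to $[\phi_i]_D-[\phi_i]_{D_j}$, whose modulus is at most $D\mathbf 1\{|\phi_i|>D_j\}$. By~(\ref{shell}), the contribution of $I_j$ is at most
\[
C\eps\left((2^js)^{-1/2}(\#I_j)^{1/2}D_j+(2^js)^{-1}D\right)\leq C\eta2^{-j}D .
\]
Summing over $j$ gives $2D\leq C\eta D$, which is false for small $\eta$. Assumption~(\ref{acc}) was used only for affine $\theta$, including in the proof of Proposition~\ref{conc}.
\end{proof}

\section{Comparison of the rates}\label{comp}

The table gives the exponent of $1/n$ for four methods, with $\beta=2$ in the numerical rows. The first column of exponents is that of ordinary local polynomial regression. The second is that of the kernel estimators on high powers~\cite{GJ08,GGS13}, and the last is that of the enveloping polynomials~\cite{HVK,JMR,KT,STM}.
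\[
\begin{array}{c|cccc}
(d,\gamma)&p=1&k=0&\text{Theorems \ref{upper} and \ref{lower}}&\text{envelope}\\ \hline
\text{general}&\frac{\beta}{2\beta+d}&\frac1{d+\gamma}&\frac{\beta}{2\beta+d+\gamma-2}&\frac{\beta}{\gamma\beta+d}\\
(1,1)&2/5&1/2&1/2&2/3\\
(1,3/2)&2/5&2/5&4/9&1/2\\
(2,1)&1/3&1/3&2/5&1/2\\
(3,1)&2/7&1/4&1/3&2/5
\end{array}
\]
Whenever $\kappa>0$, a high power and a high degree together beat each of the first two methods. On the other hand,
\[
(2\beta+\kappa)-(\gamma\beta+d)=(2-\gamma)(\beta-1)>0 .
\]
So no quasi-linear estimator attains the unrestricted minimax rate for any $\beta>1$, although high powers reach it for $\beta\leq1$~\cite{GJ08}. Theorem~\ref{lower} concerns one additive statistic and the risk given the design. It does not cover estimators that combine several moments, as in~\cite{GGS13}, or that choose the transformation from the responses.

\section*{Appendix I: Reduction to a power transformation}

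We prove Proposition~\ref{red} in four steps. Put
\[
\delta=1/\lceil\exp\sqrt{\log n}\,\rceil,\qquad J=\delta^{-2}=n^{o(1)} .
\]

\noindent\emph{Step 1: choice of the exponent.}
We look for a level near which $\Delta$ is dominated by an exponential. Let $G(a)=n^{a/\ell}$. Since $\log\Delta$ is bounded on $[-\ell,\ell]$, there is $a_0$ in this interval such that
\begin{equation}\label{bar}
\log\frac{\Delta(a)}{\Delta(a_0)}\leq G(a)-G(a_0)+\frac12\qquad\text{for all }|a|\leq\ell .
\end{equation}
Define $p=G'(a_0)=G(a_0)(\log n)/\ell$.

Taking $a=0$ in~(\ref{bar}) and iterating Lemma~\ref{growth}(iii), we get $G(a_0)\leq C(\log n)/t$. This proves the upper bound in~(\ref{r1}), and shows that $a_0\leq2\ell/3$. Taking $a=a_0+h\lambda$ and using Lemma~\ref{growth}(i), we get
\[
G(a_0)\left(n^{h\lambda/\ell}-1\right)\geq\log2-\tfrac12>0 .
\]
This proves the lower bound in~(\ref{r1}), and hence~(\ref{key}). In particular $G(a_0)\geq n^c$ and $a_0>0$. Since
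\[
\beta(d+\gamma)-(2\beta+\kappa)=(\beta-1)\kappa>0,
\]
we also have $p\eps\leq n^{-c}$.

Put $a_j=a_0+j/p$, $D_j=M\Delta(a_{j+1})$ and
\[
w(a)=\exp\left(-p(a-a_0)-\delta p|a-a_0|\right),\qquad\Gamma=\sum_{|j|\leq J}D_jw(a_j)\geq D_0 .
\]
For $|j|\leq J+1$ we have $G(a_j)-G(a_0)=G(a_0)(e^{j/G(a_0)}-1)\leq j+1$. So~(\ref{bar}) gives $D_jw(a_j)\leq CD_0e^{-\delta|j|}$ for $|j|\leq J$. As $ne^{-1/\delta}\to0$,
\begin{equation}\label{edge}
nD_jw(a_j)=o(\Gamma)\qquad\text{for }|j|\in\{J-1,J\}.
\end{equation}

\noindent\emph{Step 2: normalization.}
Let $F_0(a)=F(\bar a)-F(a_{-J})$, where $\bar a$ is the projection of $a\in\R$ on $[a_{-J},a_J]$. This function is nonnegative, nondecreasing and bounded, and it vanishes to the left of $a_{-J}$. Put $S=\int_\R F_0w$. For $-J\leq j\leq J-2$ and $a\in[a_{j+2},a_{j+3}]$, inequality~(\ref{tel}) gives
\[
F_0(a)\geq F(a_{j+2})-F(a_{j+1})\geq cD_j/(p\eps).
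\]
Integrate, sum over $j$, and use~(\ref{edge}) for the two missing terms. This yields
\begin{equation}\label{S}
\Gamma\leq Cp^2\eps S .
\end{equation}

\noindent\emph{Step 3: truncation.}
For $-J<j\leq J$, define the layers
\[
L_{ij}=\{z\in\R:\ a_{j-1}<z-\ell|X_i|\leq a_j\}.
\]
Let $\psi_i=[\phi_i]_{D_j}$ on $L_{ij}$, and $\psi_i=0$ outside these layers. Fix $|b|\leq\ell/4$ and put
\[
N_b(a)=\sum_i\E\psi_i(a+b\cdot X_i-\xi),\qquad a\in\R .
\]
We claim that
\begin{equation}\label{avg}
\Big|\int_\R N_bw-S\Big|\leq\delta S .
\end{equation}

Let $a\in(a_{j-1},a_j]$ with $-J<j\leq J$, and let $\theta(x)=a+b\cdot x$. For $-J\leq l\leq j$, set
\[
R_{il}=\{z\leq a_l+\ell|X_i|:\ |\phi_i(z)|>D_l\}.
\]
On $R_{il}$, inequality~(\ref{dens}) gives
\[
q(\theta(X_i)-z)\leq Cq(a_{j+1}+\ell|X_i|-z)\leq CJq(a_{l+1}+\ell|X_i|-z),
\]
where $q=0$ on the negative half-line. Proposition~\ref{conc}(i) at the level $a_{l+1}$ then shows that $\sum_i\PP(\theta(X_i)-\xi\in R_{il})\leq CJ$.

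For $z\leq\theta(X_i)$, the difference $|[\phi_i(z)]_{D_j}-\psi_i(z)|$ is at most $2D_j$. It is at most $D_{-J}$ if $z$ lies outside $\bigcup_lR_{il}$. Hence
\[
|N_b(a)-\cM_{D_j}(\theta)|\leq CJ^2D_j+nD_{-J}.
\]
Besides, Lemma~\ref{growth}(ii) at the levels $a_{\pm J}$ gives
\[
|F(a\pm\eps)-F_0(a\pm\eps)|\leq CnD_{-J}+CnD_J\mathbf 1\{j=J\}.
\]
Combining these two bounds with Proposition~\ref{conc}(ii), we obtain
\begin{equation}\label{sand}
F_0(a-\eps)-E(a)\leq N_b(a)\leq F_0(a+\eps)+E(a),
\end{equation}
where $E(a)=C(J^2D_j+nD_{-J}+nD_J\mathbf 1\{j=J\})$. For $a\leq a_{-J}$ we have $N_b(a)=0$, so~(\ref{sand}) holds with $E(a)=0$. For $a>a_J$ it holds with $E(a)=CnD_J$, since this bounds both $|N_b|$ and $F_0$.

By~(\ref{edge}) and~(\ref{S}),
\[
\int_\R Ew\leq CJ^2\Gamma/p\leq CJ^2p\eps S .
\]
Since $\log w$ is $2p$-Lipschitz, $\int F_0(a\pm\eps)w(a)\,da=S(1+O(p\eps))$. As $J^2p\eps=o(\delta)$, integrating~(\ref{sand}) proves~(\ref{avg}).

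\medskip\noindent\emph{Step 4: the weights.}
Define
\[
v_i=\frac{\mu_p}{S}\int_\R\psi_iw,\qquad\bar v_i=\frac{\mu_p}{S}\int_\R|\psi_i|w .
\]
Let $\sigma_{ij}^2=\E\min(\phi_i^2(a_{j+1}+\ell|X_i|-\xi),D_j^2)$. Proposition~\ref{conc}(i) gives $\sum_i\sigma_{ij}^2\leq D_j^2$. Since $q\geq cp^{1-\gamma}$ on $[1/p,2/p]$,
\[
\int_{L_{ij}}|\psi_i|\leq p^{-1/2}\Big(\int_{L_{ij}}\psi_i^2\Big)^{1/2}\leq Cp^{\gamma/2-1}\sigma_{ij}.
\]
Moreover, $w\leq Cw(a_j)e^{-3\ell p|X_i|/4}$ on $L_{ij}$. Minkowski's inequality and~(\ref{S}) yield
\begin{equation}\label{vbar}
\Big(\sum_i\bar v_i^2e^{3\ell p|X_i|/2}\Big)^{1/2}\leq Cp^{-\gamma/2-1}\,\Gamma/S\leq C\eps p^{1-\gamma/2},
\end{equation}
which implies~(\ref{r2}).

It remains to prove~(\ref{r3}). By Fubini's theorem,
\[
\int_\R N_bw=\sum_i\int_\R\psi_i(z)\,\E w(z+\xi-b\cdot X_i)\,dz .
\]
For all real $y$ and $z$,
\[
\left|\frac{w(z+y)}{w(z)}-e^{-py}\right|\leq e^{-py}\left(e^{\delta p|y|}-1\right)\leq4\delta e^{-py+p|y|/4}.
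\]
Take $y=\xi-b\cdot X_i$. Since $\mu_{3p/4}\leq C\mu_p$,
\[
\left|\E w(z+\xi-b\cdot X_i)-\mu_pw(z)e^{p\,b\cdot X_i}\right|\leq C\delta\mu_pw(z)e^{\ell p|X_i|/2}.
\]
We now use~(\ref{avg}), and then the Cauchy--Schwarz inequality with~(\ref{vbar}), (\ref{sum}) and~(\ref{key}):
\[
\Big|\sum_iv_ie^{p\,b\cdot X_i}-1\Big|\leq\delta+C\delta\sum_i\bar v_ie^{\ell p|X_i|/2}\leq\delta+C\delta\left(n\eps^2p^{-\kappa}\right)^{1/2}\leq C\delta\lambda^{d/2}.
\]
This gives~(\ref{r3}) and completes the proof of Proposition~\ref{red}.

\section*{Appendix II: Auxiliary results}

The first lemma adapts the inequality of~\cite{NT} to the weight $\omega$, which has two scales. The proof uses a product of cardinal sines, a classical device that appears in~\cite{Ingham}. It also uses Bernstein's inequality~\cite[Chapter~11]{Boas}: an entire function $f$ of exponential type at most $\tau$ satisfies $\sup_\R|f'|\leq\tau\sup_\R|f|$.

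\begin{lemma}\label{markov}
With the choices~(\ref{tuning}), let $Q\neq0$ be a polynomial of degree at most $k$, and let $\|Q\|=\sup_{\R^d}|Q|\omega$. This supremum is attained at a point of norm at most $3kh\lambda$, and $Q\omega$ is Lipschitz with constant $C\|Q\|/h$.
\end{lemma}

\begin{proof}
Take $h\lambda$ as the unit of length, so that $\omega(u)=(1+\lambda|u|)^{-m}e^{-|u|}$, and assume that $\|Q\|=1$. Restrict $Q$ to a line through the origin. Chebyshev's bound on the growth of a polynomial outside $[-k,k]$ gives, for $|u|\geq k$,
\begin{equation}\label{cheb}
|Q(u)|\leq(2|u|/k)^k\max_{[-k,k]}|Q|\leq(2e|u|/k)^k(1+\lambda|u|)^m .
\end{equation}
Thus $|Q|\omega\leq(6e^{-2})^k<1$ for $|u|\geq3k$, which proves the first claim.

With $\sinc v=(\sin v)/v$, put
\[
G(u)=\prod_{j=1}^k\sinc(6u/j),\qquad f(u)=Q(u)\,G(u)\sinc^m(\lambda u).
\]
For real $u$ and each $1\leq j\leq k$, we have $|G(u)|\leq\min\{1,(j/(6|u|))^j\}$. For $|u|<k$, the choice $j=\lfloor|u|\rfloor$, or the bound $1$ if $|u|<1$, gives $|G(u)|\leq e^{1-|u|}$. For $|u|\geq k$ we take $j=k$ and use~(\ref{cheb}). In both cases $|QG|\leq e(1+\lambda|u|)^m$, so that $|f|\leq2^me$ on $\R$.

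The type of $f$ is at most $m\lambda+6(1+\log k)\leq C\lambda$. Hence $|Q'(0)|=|f'(0)|\leq C\lambda$. As the line is arbitrary, $|\nabla Q(0)|\leq C\lambda\|Q\|$ for every $Q$ of degree at most $k$.

Since $\omega(x+y)\geq\omega(x)\omega(y)$, we have $\|Q(x+\cdot)\|\leq\|Q\|/\omega(x)$. Therefore $|\nabla Q|\,\omega\leq C\lambda$ everywhere. Together with $|\nabla\omega|\leq C\lambda\omega$ outside the origin, this shows that $Q\omega$ is $C\lambda$-Lipschitz. Returning to the original unit of length gives the result.
\end{proof}

The next lemma bounds the average effect of a small shift of the frontier.

\begin{lemma}\label{shift}
Let $\psi$ be bounded and measurable, $y\geq0$ and $u\leq1$. Let $U$ be independent of $\xi$ and uniform on an interval of length $s\leq1$ contained in $[-1,u-y]$. Then $|\E\psi(U+y-\xi)-\E\psi(U-\xi)|$ is bounded by each of
\[
Cy\,s^{\gamma/2-1}\left(\E\psi^2(u-\xi)\right)^{1/2}\qquad\text{and}\qquad Cy\,s^{-1}\,\E|\psi(u-\xi)| .
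\]
\end{lemma}

\begin{proof}
Let $f(v)=\E\psi(v-\xi)$, and let $u_0$ be the right end of the interval. The difference to be bounded equals
\[
s^{-1}\int_{u_0}^{u_0+y}\left(f(v)-f(v-s)\right)dv .
\]
The second bound follows from~(\ref{dom}). For the first one, write
\[
f(v)-f(v-s)=\E\left[\psi(v-\xi)\left(1-\frac{q(\xi-s)}{q(\xi)}\right)\right].
\]
The last factor is bounded, by~(\ref{dens}). Since $|(\log q)'(z)|\leq1+1/z$, its modulus is at most $Cs(1+1/\xi)$ when $\xi\geq2s$. Its second moment is therefore at most
\[
Cs^\gamma+Cs^2\int_{2s}^\infty(1+z^{-2})q(z)\,dz\leq Cs^\gamma,
\]
because $\gamma<2$. We conclude by the Cauchy--Schwarz inequality and~(\ref{dom}).
\end{proof}

The last lemma shows that accuracy forces $\Delta$ to grow exponentially, at a speed that is bounded on both sides.

\begin{lemma}\label{growth}
Under the assumptions of Proposition~\ref{red}, for $|a|\leq3\ell$:
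\begin{itemize}
\item[(i)] $\Delta(a+h\lambda)\geq2\Delta(a)$;
\item[(ii)] $|F(u)|\leq Cn\Delta(a)$ whenever $|u-a|\leq t/2$;
\item[(iii)] $\Delta(a+t/4)\leq Cn\Delta(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\chi$ supported in $B$, with $0\leq\chi\leq\chi(0)=1$. For $U\in[a,a+h\lambda/2]$, let $\theta\equiv U$ and $\theta'=U+A\eps\chi(\cdot/h)$. Since $\eps=\eta h^\beta$, both functions belong to $\Sigma$ if $\eta$ is small, and both are at most $a+h\lambda$. With $D=M\Delta(a+h\lambda)$, inequality~(\ref{sep}) gives
\[
\cM_D(\theta')-\cM_D(\theta)\geq16M\Delta(a)-2D .
\]
Average over a uniform $U$. Only $O(nh^d)$ indices contribute to the left side. By Lemma~\ref{shift}, Proposition~\ref{conc}(i) and~(\ref{bal}), its average is at most
\[
C\eps(h\lambda)^{\gamma/2-1}(nh^d)^{1/2}D=C\eta D\leq6D
\]
for small $\eta$. So $16M\Delta(a)\leq8D$, which is (i).

Since $(\beta-1)\kappa>0$, we have $\eps=o(t)$. Apply Proposition~\ref{conc}(ii) with $D=M\Delta(a)$ to the constants $\theta=u\pm\eps$. As $|\cM_D|\leq nD$, we get $|F(u)|\leq(n+1)D$, which is (ii). Finally, (iii) follows from (ii) with $u=a+t/4\pm\eps$.
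\end{proof}

\begin{thebibliography}{99}

\bibitem{Boas} R.~P. Boas. {\em Entire Functions}. Academic Press, New York, 1954.

\bibitem{DLM} D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. {\em The Annals of Statistics}, 18:1416--1437, 1990.

\bibitem{Esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 9:290--308, 1968.

\bibitem{GGS13} S.~Girard, A.~Guillou and G.~Stupfler. Frontier estimation with kernel regression on high order moments. {\em Journal of Multivariate Analysis}, 116:172--189, 2013.

\bibitem{GGS14} S.~Girard, A.~Guillou and G.~Stupfler. Uniform strong consistency of a frontier estimator using kernel regression on high order moments. {\em ESAIM: Probability and Statistics}, 18:642--666, 2014.

\bibitem{GJ08} S.~Girard and P.~Jacob. Frontier estimation via kernel regression on high power-transformed data. {\em Journal of Multivariate Analysis}, 99:403--420, 2008.

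\bibitem{GJ09} S.~Girard and P.~Jacob. Frontier estimation with local polynomials and high power-transformed data. {\em Journal of Multivariate Analysis}, 100:1691--1705, 2009. arXiv:1104.0089.

\bibitem{HVK} P.~Hall and I.~Van Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. {\em Bernoulli}, 15:614--633, 2009.

\bibitem{Ingham} A.~E. Ingham. A note on Fourier transforms. {\em Journal of the London Mathematical Society}, 9:29--32, 1934.

\bibitem{JMR} M.~Jirak, A.~Meister and M.~Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. {\em The Annals of Statistics}, 42:1970--2002, 2014.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. {\em Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82, Springer, New York, 1993.

\bibitem{NT} P.~Nevai and V.~Totik. Weighted polynomial inequalities. {\em Constructive Approximation}, 2:113--127, 1986.

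\bibitem{STM} L.~Selk, C.~Tillier and O.~Marigliano. Multivariate boundary regression models. {\em Scandinavian Journal of Statistics}, 49:400--426, 2022.

\end{thebibliography}
\end{document}
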